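# A Dichotomy of Ranking Functions for Parameter Importance

Claude

*Autonomous unpublished manuscript*

**Abstract.** For which ranking functions can the importance of a column weight be computed exactly and efficiently? Standke, Tziavelis, Gatterbauer and Kimelfeld settled this for sum, minimum, maximum and lexicographic orders, and asked for results on whole classes. We classify all subset-monotone ranking functions that are unaffected by reordering the columns, adding a zero column, or duplicating all columns. Under a non-uniform Exponential Time Hypothesis, SHAP scores for Kendall's tau and for the position of a row are computable in polynomial time *if and only if* the ranking function produces polynomially many distinct scores. Moreover, every tractable function in the class compares rows with the same set of values by a sum of small integers. The dichotomy holds for unary and binary numbers, and we extend the classification to top-$k$ membership and maximum displacement.

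We also prove an impossibility theorem that does not require monotonicity. For binary numbers, every score that ignores the order of the columns and responds to every entry is #P-hard to explain under randomized reductions, already on two rows.

## 1 Introduction

A *ranking function* orders the rows of a table, usually after each column has been multiplied by a weight. Someone chose these weights, and those being ranked may ask how much each choice mattered. Standke et al. [1], building on Grohe et al. [2], measure this by the SHAP score [3] of the weight. They determine its complexity for a handful of ranking functions. Their first open problem is to replace this case analysis by results on broad classes, with a view to schemes such as CSRankings. We address this problem on the side of the ranking function.

**SHAP scores and expectations.** For independent weights, computing SHAP scores is equivalent to computing expectations [4]. If an aggregate takes few values, dynamic programming yields its distribution. This is familiar from probabilistic databases [6, 7], and it underlies the algorithm of [1] for sums of unary numbers. Randolph and Węgrzycki [9] combine it with Freiman's theorem to solve Subset Sum on sets of small doubling.

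The lower bounds we know of concern particular aggregates, such as binary sums [1], products [10] and sums of fractions [11], or need many competitors, as in elections with random voters [8]. We ask whether *any* aggregate with many values can be tractable.

**Studied ranking functions.** Our starting point is *subset-monotonicity*, a standard assumption in ranked query evaluation [5]: adding the same entries to two rows never reverses their order. We call such a function *regular* if it also ignores the order of the columns, zero columns, and duplication of all columns.

Sum is regular, and so is Max on nonnegative numbers. Further examples are the $L_p$ norms, log-sum-exp, leximin, leximax, Sum with ties broken by Max, and $\sum_j g(x_j)$ for an arbitrary function $g$. The last family includes the order given by $\prod_j(1+x_j)$, which CSRankings uses to combine research areas.

**Contributions.** Our main result (Theorem 2) states that a regular ranking function is tractable exactly when its number of distinct scores grows polynomially. It also describes these functions: on rows with the same set of values, they are unary sums after a recoding of the values. As Table 1 shows, every nontrivial regular function has the tractability pattern of one of three cases from [1].

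We further prove the impossibility theorem (Theorem 8), and we classify concrete functions (Corollary 14). For example, on unary numbers the $L_p$ norm is tractable exactly for integer $p$, and the CSRankings product is #P-hard.

Two classical ideas enter the proofs. Our cancellation lemma is an ordered instance of the theory of separative semigroups of Hewitt and Zuckerman [12]. Our use of maximal sets without small linear relations, at several scales, follows Tao and Vu [13]. The new work is to turn each obstruction to a small sum into a reduction, and to control how the order changes with the set of values in a row.

**Table 1.** Complexity of SHAP scores for nontrivial regular ranking functions that are computable in polynomial time. The starred entry assumes Hypothesis 1.

| Ranking function | Example in [1] | Kendall's $\tau$, position | Top-$k$, fixed $k$ | Top-$k$, given $k$; max. displacement |
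|---|---|---|---|---|
| Best-entry | Max descending | P | P | #P-hard |
| Other, polynomial growth | Sum unary | P | #P-hard | #P-hard |
| Superpolynomial growth | Sum binary | not in P* | #P-hard | #P-hard |

**Organization.** Sections 2 and 3 set up the problem and state the dichotomy. Section 4 proves its positive side and Section 5 the lower bounds. Section 6 treats other effects and concrete functions, and Section 7 concludes. Three proofs appear in the Appendix.

## 2 Preliminaries

**Numbers and multisets.** Entries and weights come from a fixed domain $D$. In the *binary* encoding, $D$ is $\mathbb Q$ or $\mathbb Q_{\ge0}$. In the *unary* encoding, it is $\mathbb Z$ or $\mathbb N$. Probabilities are always rationals in binary, and logarithms have base 2.

A *value set* is a finite nonempty $V\subseteq D\setminus\{0\}$, and $\|V\|\ge|V|$ is its total encoding length. We identify multisets over $V$ with vectors in $\mathbb N^V$, which gives meaning to $X+Y$ and $tX$. The *support* of $X$ is the set of values occurring in it. The multiset $\mathbf 1_V$ contains each value once, and a value $a$ also stands for its singleton.

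**Ranking functions.** We consider ranking functions $r$ given by a total preorder $\preceq$ on $D^m$ for each $m$. The function sorts the rows by $\preceq$ and breaks ties by row index. We write $\sim$ for a tie and $\prec$ for strict precedence. A tie can be detected by ranking the two rows in both input orders.

**Effects and SHAP scores.** Let $\mathbf M\circ\mathbf u$ be the matrix $\mathbf M$ with column $j$ multiplied by $u_j$. Reference weights $\mathbf w$ give the base ranking $\pi_0=r(\mathbf M\circ\mathbf w)$. An *effect* $e(\pi)$ compares a ranking $\pi$ with $\pi_0$:

- *Kendall's tau* counts the pairs that the two rankings order differently.
- The *position* effect for row $i$ is $\pi(i)-\pi_0(i)$.
- *Top-$k$ membership* is $1_{\pi(i)\le k}-1_{\pi_0(i)\le k}$.
- *Maximum displacement* is $\max_i|\pi(i)-\pi_0(i)|$.

Let $\Pi$ be a product of explicitly listed finite distributions, with $\mathbf w$ in its support. The SHAP score of weight $j$ is its Shapley value in the game
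$$\nu(C)=-\mathbb E_{\mathbf u\sim\Pi}\big[e(r(\mathbf M\circ\mathbf u))\mid u_l=w_l\text{ for all }l\in C\big].$$
Computing SHAP scores reduces in polynomial time to computing expected effects under product distributions [4, Theorem 2]. Conversely, the scores sum to $\nu([m])-\nu(\emptyset)$, so they determine the expected effect.

**Complexity assumption.** We use the Exponential Time Hypothesis (ETH) in its non-uniform, almost-everywhere form, which is stronger than the uniform form.

**Hypothesis 1.** *There is $\delta>0$ such that, for all sufficiently large $n$, no circuit of size $2^{\delta n}$ decides satisfiability of 3-CNF formulas with $n$ variables.*

## 3 Framework and Computational Problems

**Regular ranking functions.** We begin with two axioms.

- **(A1)** Permuting the columns does not change the comparison of two rows.
- **(A2)** Appending a zero column does not change the comparison of two rows.

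Under (A1), a row ties with each of its permutations. Indeed, $\mathbf x\prec\rho\mathbf x$ would give a cycle $\mathbf x\prec\rho\mathbf x\prec\rho^2\mathbf x\prec\dots\prec\mathbf x$, and likewise for $\succ$. By (A2), we can then regard $\preceq$ as a total preorder on all finite multisets of nonzero values. We call $r$ *regular* if, in addition:

- **(A3)** $X\preceq Y$ implies $X+Z\preceq Y+Z$.
- **(A4)** $tX\preceq tY$ implies $X\preceq Y$, for every integer $t\ge1$.

By (A3), comparisons can be added to each other. In particular, the converse of (A4) holds.

**Growth and local sums.** The *growth* $\gamma(N)$ is the maximum, over value sets $V$ with $\|V\|\le N$, of the number of $\sim$-classes of multisets over $V$ with at most $N$ elements.

We say that $r$ is *locally a unary sum* if there is an integer $c$ with the following property. For all $N\ge2$ and all $V$ with $\|V\|\le N$, there is a recoding $\psi:V\to\mathbb Z\cap[-N^c,N^c]$ such that
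$$X\preceq Y\iff\sum_{v}X(v)\psi(v)\le\sum_vY(v)\psi(v)$$
whenever $X$ and $Y$ have support exactly $V$ and at most $N$ elements. For Max, the recoding $\psi=0$ works.

**Computational problems.** We study two problems from [1].

| Problem | Input | Goal |
|---|---|---|
| $\mathsf{SHAP}\langle r,e\rangle$ | $\mathbf M,\mathbf w,\Pi$, a column $j$, and the parameters of $e$ | The SHAP score of weight $j$ |
| $\mathsf{PREC}\langle r\rangle$ | $\mathbf M$ with two rows, and $\Pi$ | The probability that row 1 is ranked first |

**Theorem 2 (Dichotomy).** *Assume Hypothesis 1. Let $r$ be regular and computable in polynomial time, in either encoding, and let $e$ be Kendall's tau or position. The following are equivalent.*

1. *$\mathsf{SHAP}\langle r,e\rangle$ is solvable in polynomial time.*
2. *$\mathsf{PREC}\langle r\rangle$ with weights in $\{0,1\}$ has polynomial-size circuits.*
3. *$r$ is locally a unary sum.*
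4. *$\gamma(N)$ is bounded by a polynomial.*

On two rows, the expected effect is a nonconstant affine function of the precedence probability. Hence (1) implies (2). The implications (2)⇒(3)⇒(4)⇒(1) are Theorems 9, 5 and 4, respectively. Only the first of them uses the hypothesis.

The negative side cannot be stated as #P-hardness. On unary numbers, leximax applied to the bit lengths of the entries has growth $N^{\Theta(\log N)}$. It is intractable by Theorem 2, yet solvable in quasi-polynomial time by Theorem 4.

**The tie polynomial.** Our reductions use two-row matrices whose columns are either *fixed*, with weight 1, or *optional*, with weight 0 or 1. We write a column as $(a,b)$, with $a$ in row 1. If the optional columns are numbered $1,\dots,m$, the *tie polynomial* is
$$P(\mathbf y)=\sum_{C}\ \prod_{l\notin C}y_l ,$$
where $C\subseteq[m]$ ranges over the sets of optional columns whose activation makes the rows tie.

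**Lemma 3.** *With an oracle for $\mathsf{PREC}\langle r\rangle$ on weights in $\{0,1\}$, we can evaluate $P$ in polynomial time at any point of $\mathbb Q[\mathrm i]^m$.*

*Proof.* Calls for the two orders of the rows give $\mathbb P[\mathbf x\preceq\mathbf x']$ and $\mathbb P[\mathbf x'\preceq\mathbf x]$, and so the probability of a tie. For positive rational $\mathbf y$, put $\mathbb P[u_l=0]=y_l/(1+y_l)$. The tie probability is then $P(\mathbf y)/\prod_l(1+y_l)$.

For $\mathbf y=\mathbf p+\mathrm i\mathbf q$, consider $P(\mathbf p+\lambda\mathbf 1+\mu\mathbf q)$, which has degree at most $m$ in $\lambda$ and $\mu$. Interpolate it from $\mu=0,\dots,m$ and $m+1$ values of $\lambda$ large enough to make all arguments positive. Then substitute $\lambda=0$ and $\mu=\mathrm i$. ∎

**An example.** Rank the following rows by $\prod_j(1+x_j)$.

| | fixed | fixed | $u_1$ | $u_2$ | $u_3$ | $u_4$ |
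|---|---|---|---|---|---|---|
| row 1 | 4 | 6 | 1 | 1 | 2 | 2 |
| row 2 | 1 | 2 | 4 | 6 | 4 | 6 |

The scores are $35\cdot2^{u_1+u_2}3^{u_3+u_4}$ and $6\cdot5^{u_1+u_3}7^{u_2+u_4}$. View the optional columns as the edges between $\{1,2\}$ and $\{4,6\}$. The rows tie exactly when the active edges form a perfect matching, so $P=y_2y_3+y_1y_4$. A single comparison thus checks one constraint per value. We will show that every regular function of superpolynomial growth can check many constraints at once.

## 4 Exact Algorithms

### 4.1 Polynomial Growth

**Theorem 4.** *Let $r$ be regular and computable in polynomial time. For Kendall's tau and position, $\mathsf{SHAP}\langle r,e\rangle$ is solvable in time polynomial in $N$ and $\gamma(N)$, for some $N$ polynomial in the input size. The same holds for every polynomial-time effect if the number of rows is fixed.*

*Proof.* Let $V$ consist of the nonzero products of an entry with a possible weight of its column. In both encodings, $\|V\|$ is polynomial in the input size. Let $N$ be the larger of these two numbers.

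Fix two rows and scan the columns. For each pair of $\sim$-classes that the weighted prefixes can reach, store one representative pair and the total probability. To process a column, extend each stored pair by each weight and merge equivalent pairs. By (A3), the choice of representatives does not affect later classes. At most $\gamma(N)^2$ pairs remain after each step.

This gives the precedence probability, and both effects are affine in precedence indicators. For a fixed number $n$ of rows, store $n$-tuples to obtain the distribution of the whole ranking. ∎

### 4.2 From Local Sums to Polynomial Growth

**Theorem 5.** *If a regular function is locally a unary sum, then its growth is polynomial.*

The difficulty is that a value set has exponentially many subsets, each with its own recoding. We need two lemmas, which hold for every regular function.

**Lemma 6.** *If $X$ and $Y$ have support $V$ and $Z\in\mathbb N^V$, then $X+Z\preceq Y+Z$ implies $X\preceq Y$. Moreover, there are a totally ordered abelian group $G_V$ and a surjective homomorphism $\varphi:\mathbb Z^V\to G_V$ such that $X\preceq Y\iff\varphi(X)\le\varphi(Y)$ for all $X,Y$ with support $V$.*

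*Proof.* Suppose that $X+Z\preceq Y+Z$ but $Y\prec X$. By (A3), $X+Z\sim Y+Z$. Let $t$ bound the multiplicities of $Z$. For $0\le i\le t$, the multiset $iX+(t-i)Y$ contains $Z$, so
$$(i+1)X+(t-i)Y\sim iX+(t-i+1)Y.$$
Chaining these ties gives $(t+1)X\sim(t+1)Y$, contrary to (A4).

Now let $X,Y,X',Y'$ have support $V$, with $Y-X=Y'-X'$ and $X\preceq Y$. Then $X'+Y=X+Y'\preceq Y'+Y$, so $X'\preceq Y'$. Hence the comparison depends only on the difference. The set $\Gamma$ of differences $Y-X$ with $X\preceq Y$ is closed under addition, and $\Gamma\cup-\Gamma=\mathbb Z^V$. Take $G_V=\mathbb Z^V/(\Gamma\cap-\Gamma)$, ordered by $\Gamma$. ∎

Being ordered, $G_V$ is torsion-free. The next lemma shows that a large support is redundant unless this group has large rank.

**Lemma 7.** *Let $X$ have support $V$, with $|V|\ge\operatorname{rank}G_V+3$. Then some positive multiple of $X$ ties with a multiset whose support is a proper subset of $V$.*

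*Proof.* By (A4), clearing denominators extends $\preceq$ to $\mathbb Q_{\ge0}^V$, and (A3) remains true. Let $L$ be the rational span of $\ker\varphi$, so that $\dim L\ge3$. Consider the polyhedron $A=(X+L)\cap\mathbb Q^V_{\ge0}$. By Lemma 6, its points of full support tie with $X$. Suppose that no other point of $A$ does.

Let $A^-=\{Y\in A:Y\prec X\}$. If $Y\preceq Y'$ both lie in $A^-$, then $(Y+Y')/2\preceq Y'\prec X$. So $A^-$ is closed under midpoints, and its supports are closed under union. None of these supports is $V$. Hence some coordinate $v^-$ vanishes on all of $A^-$. Likewise, some coordinate $v^+$ vanishes on $A^+=\{Y\in A:Y\succ X\}$.

Since $\dim L\ge3$, some nonzero vector of $L$ vanishes at both $v^-$ and $v^+$. After a possible change of sign, it has a negative coordinate. Move from $X$ in its direction until a coordinate first becomes zero. The resulting point lies in $A$ and lacks full support, so it belongs to $A^-\cup A^+$. But it is positive at both $v^-$ and $v^+$, a contradiction. ∎

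*Proof of Theorem 5.* Let $c$ be the constant of the recodings. Fix a value set $V$ with $d=\operatorname{rank}G_V\ge1$, and pick $d$ values with independent images in $G_V$. For large $N$, adding up to $N/(2d)$ copies of each to $\mathbf 1_V$ gives at least $(N/2d)^d$ classes. A recoding permits at most $2N^{c+1}+1$. Hence $d\le c+1$ for every $V$.

Now let $\|V\|\le N$, and consider the multisets $X$ over $V$ with at most $N$ elements. By repeated use of Lemma 7, a positive multiple of $X$ ties with a multiset whose support $T\subseteq V$ has at most $c+3$ elements. Choose such a $T$ and call it the *type* of $X$. There are at most $(N+1)^{c+3}$ types, and the empty type contributes one class.

Fix a type $T\ne\emptyset$, and let $W$ be the union of the supports of the multisets of this type. We claim that, for $X$ and $X'$ of type $T$,
$$X+\mathbf 1_W\sim X'+\mathbf 1_W\quad\Longrightarrow\quad X\sim X'.$$
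Adding up suitable multiples of all multisets of type $T$ gives a multiset that contains $\mathbf 1_W$ and ties with some $U_0$ of support $T$. By (A3), the premise therefore yields $X+U_0\sim X'+U_0$. Choose $t\ge 1$ such that $tX\sim U$ and $tX'\sim U'$, with $U$ and $U'$ of support $T$. Then $U+tU_0\sim U'+tU_0$. Lemma 6 gives $U\sim U'$, and (A4) gives $X\sim X'$.

The multisets $X+\mathbf 1_W$ have support $W$ and at most $2N$ elements. So each type contributes at most $2(2N)^{c+1}+1$ classes. ∎

## 5 Intractable Cases

### 5.1 An Impossibility Theorem

Call a ranking function *responsive* if two rows that differ in exactly one entry never tie. Every strictly monotone score is responsive.

**Theorem 8.** *In the binary encoding, let $r$ be responsive and satisfy (A1). Then $\mathsf{PREC}\langle r\rangle$ is #P-hard under randomized polynomial-time Turing reductions. So is $\mathsf{SHAP}\langle r,e\rangle$ for Kendall's tau and position.*

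*Proof.* We reduce from counting the perfect matchings of a bipartite graph [15]. Let its sides be $\{s_1,\dots,s_n\}$ and $\{s_1',\dots,s_n'\}$, and let $E$ be its edge set. For each vertex $w$, draw $a_w$ independently and uniformly from $\{1,\dots,2^{|E|+2}\}$. Create a fixed column $(a_{s_i'},a_{s_i})$ for each $i$, and an optional column $(a_{s_i},a_{s_j'})$ for each edge $s_is_j'$.

Let $C$ be a set of $n$ edges. If $C$ is a perfect matching, then the weighted rows are permutations of each other, so they tie.

Otherwise, $C$ misses a vertex $w$, and the variable $a_w$ occupies exactly one cell of the weighted matrix. Fix all other variables. At most one value of $a_w$ gives a tie, since two such values would, by transitivity, give tied rows that differ in one entry.

By a union bound, with probability at least $3/4$, the tying sets of size $n$ are exactly the perfect matchings. Their number is the coefficient of $y^{|E|-n}$ in $P(y,\dots,y)$, which we obtain from Lemma 3 by interpolation. ∎

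Each tractable function of [1] escapes through one assumption: lexicographic order violates (A1), Max is not responsive, and unary Sum has too few values.

### 5.2 From Ties to Zero Sums

The rest of this section proves the main lower bound. It does not require $r$ to be computable.

**Theorem 9.** *Assume Hypothesis 1. If $r$ is regular and $\mathsf{PREC}\langle r\rangle$ with weights in $\{0,1\}$ has polynomial-size circuits, then $r$ is locally a unary sum.*

Fix a value set $V$, take $\varphi$ from Lemma 6, and put $\varphi(0)=0$. A *choice* is a triple $(a,b,S)$, where $a,b\in V\cup\{0\}$ and $S\subset\mathbb Z$ is finite and nonempty. A list of choices $(a_i,b_i,S_i)$ is *solvable* if there are $t_i\in S_i$ with
$$\sum_it_i\big(\varphi(a_i)-\varphi(b_i)\big)=0.$$
The domain need not contain a value that represents $t\varphi(a)$, and independent weights cannot switch $t$ columns on together. Complex arguments of the tie polynomial overcome this.

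**Lemma 10.** *With the oracle of Lemma 3, solvability can be decided in time polynomial in $\|V\|$, the number of choices, and the largest absolute value in the sets $S_i$.*

*Proof.* Create a fixed column $(v,v)$ for every $v\in V$. Both rows now always have support $V$. So they tie exactly when the differences $\varphi(a)-\varphi(b)$ of the active columns sum to zero.

For a choice $(a,b,S)$, let $t_0=\min S$. Add $t_0$ fixed copies of $(a,b)$ if $t_0\ge0$, and $-t_0$ fixed copies of $(b,a)$ otherwise. Factor the following monic polynomial over $\mathbb C$:
$$\sum_{t\in S}\xi^{\,t-t_0}=\prod_l(\xi+y_l).$$
For each factor, add an optional copy of $(a,b)$ with argument $y_l$. Among these copies, $\sum_{|C|=j}\prod_{l\notin C}y_l$ is the coefficient of $\xi^j$. It equals 1 if $t_0+j\in S$, and 0 otherwise. A tie depends only on the number of active copies of each choice. Hence $P(\mathbf y)$ is the number of solutions.

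The coefficients are 0 or 1, so $|y_l|\le2$. Suppose there are $m\ge1$ optional columns. Changing each $y_l$ by at most $(4m6^m)^{-1}$ changes $P$ by at most $1/4$. The roots of an integer polynomial can be approximated to this precision in polynomial time [16]. Apply Lemma 3 to the approximations and round. ∎

**The source problem.** A *network* is a graph of maximum degree 3 in which every vertex has a nonempty list of *allowed* subsets of its incident edges. It is *satisfiable* if some edge set is allowed at every vertex.

A 3-CNF formula becomes a network with at most four vertices per clause. Take a vertex for each clause and an adjacent vertex for each of its literals, and join the occurrences of each variable by a path. An occurrence allows all or none of its edges, representing the value of the variable. A clause allows the subsets that satisfy it.

The sparsification lemma [14] rewrites a 3-CNF formula with $n$ variables, in time $2^{\delta n/2}n^{O(1)}$, as a disjunction of at most $2^{\delta n/2}$ formulas with $O(n)$ clauses each. Hypothesis 1 therefore gives $\delta'>0$ such that, for all large $s$, networks with at most $s$ vertices require circuits larger than $2^{\delta's}$.

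**The constant $\sigma$.** From now on, we work under the assumptions of Theorem 9. Below we give two translations of networks into lists of choices, over value sets with $\|V\|\le N$. For large $N$, each outputs at most $N$ choices with integers bounded by $N^5$. Each runs in time $N^{c_0}$, using advice that does not depend on the network. The exponent $c_0$ is absolute: the other constants only affect how large $N$ must be.

By Lemma 10, such a translation yields circuits of size $N^{c_1}$, where $c_1$ depends only on the circuits for $\mathsf{PREC}\langle r\rangle$. Fix an integer $\sigma>c_1/\delta'$. We conclude:

> (★) For large $N$, no such translation exists for the networks with at most $\sigma\log N$ vertices.

### 5.3 Free Sets

Call $B\subseteq V$ *$N$-free* if $\sum_{b\in B}c_b\varphi(b)\ne0$ in $G_V$ for every nonzero integer vector $(c_b)$ with $|c_b|\le N$. Put $\kappa=7\sigma+3$.

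**Lemma 11.** *For all large $N$, no value set $V$ with $\|V\|\le N$ has an $N$-free subset of size $\kappa$.*

*Proof.* Suppose that $B$ is such a subset, and let $\ell=\lfloor(\log N)/6\rfloor$. Take a network with at most $\sigma\log N\le(\kappa-3)\ell$ vertices.

Assign each vertex $w$ a value $b_w\in B$, so that no value is used more than $\ell$ times and adjacent vertices get different values. A greedy assignment succeeds, because at least four values have room at each step. Next, give each edge $f$ a color $\chi(f)\in\{0,\dots,6\ell-1\}$, so that edges touching a common value have different colors. Again a greedy choice works, because an edge conflicts with at most $2(3\ell-1)$ others.

Orient the edges. Let $s(w,f)$ be $1$ if $w$ is the tail of $f$, and $-1$ if it is the head. Create the following choices.

- For an edge $f$ from $w$ to $w'$, take $(b_w,b_{w'},\{0,2^{\chi(f)}\})$.
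- For a vertex $w$, take $(b_w,0,S_w)$, where $S_w$ consists of the numbers $-\sum_{f\in A}s(w,f)2^{\chi(f)}$ for the allowed sets $A$ at $w$.

A selection amounts to an edge set $E$ and an allowed set $A_w$ at each vertex. The resulting coefficient of $\varphi(b)$ is
$$\sum_{w:\,b_w=b}\ \sum_{f\ni w}s(w,f)\big(1_{f\in E}-1_{f\in A_w}\big)2^{\chi(f)}.$$
This is a combination of distinct powers of two with coefficients in $\{-1,0,1\}$. It vanishes only if all its coefficients do, and its absolute value is below $2^{6\ell}\le N$. Since $B$ is $N$-free, the total is zero exactly when $E$ agrees with every $A_w$. So the list is solvable exactly when the network is satisfiable, contrary to (★). ∎

### 5.4 Denominators

Excluding free sets does not yet bound the growth. Suppose that the images of the values are the numbers $1/p$ for the primes $p\le\log^2N$. No two values are $N$-free, yet there are superpolynomially many sums. We now show that large common denominators also cause hardness.

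Put $K=7\kappa\sigma$. For $B\subseteq V$, let $h:\mathbb Q^B\to G_V\otimes\mathbb Q$ be the map $h(\mathbf x)=\sum_bx_b\varphi(b)$.

**Lemma 12.** *The following holds for all large $N$. Let $\|V\|\le N$, and let $B\subseteq V$ be $N^{K+6}$-free, with $|B|<\kappa$. For each $v\in V$, let $\mathbf z(v)=\mathbf c_v/q_v$ satisfy $h(\mathbf z(v))=\varphi(v)$, where $q_v\in\{1,\dots,N\}$ and $\mathbf c_v\in\mathbb Z^B\cap[-N,N]^B$. For $b\in B$, let $\mathbf z(b)$ be the unit vector of $b$. Then the vectors $\mathbf z(v)$ have a common denominator of at most $N^K$.*

*Proof.* Let $\bar{\mathbf z}(v)$ be the image of $\mathbf z(v)$ in $(\mathbb Q/\mathbb Z)^B$. Its order is at most $N$. Put $\mathbf z(0)=0$.

Suppose that the conclusion fails. Adding values one at a time, we find $V'\subseteq V$ for which the least common multiple $\Delta$ of these orders satisfies $N^K<\Delta\le N^{K+1}$. Let $H$ be the group generated by $\bar{\mathbf z}(V')$. It has exponent $\Delta$. It embeds in $(\mathbb Z/\Delta)^B$, so it can be generated by fewer than $\kappa$ elements.

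*Step 1: a large cyclic group for each prime.* Fix a prime $p\mid\Delta$, and let $H_p$ be the $p$-primary component of $H$. Start with $F_0=0$. For $j=1,2,\dots$, choose $v_j\in V'$ so that the $p$-component of $\bar{\mathbf z}(v_j)$ has maximum order, say $p^{\varepsilon_j}$, in $H_p/F_{j-1}$. Let $F_j$ be generated by $F_{j-1}$ and this component.

These components generate $H_p$ as $v$ ranges over $V'$, so $p^{\varepsilon_j}$ is the exponent of $H_p/F_{j-1}$. In a finite abelian $p$-group, an element of maximum order generates a direct summand. Each nontrivial step therefore removes a cyclic factor, and $\varepsilon_\kappa=0$. Choose $j=j(p)<\kappa$ with $\varepsilon_j-\varepsilon_{j+1}\ge\varepsilon_1/\kappa$, and define
$$a_p=v_j,\qquad F^p=F_{j-1},\qquad C_p=p^{\varepsilon_{j+1}}\,(H_p/F^p).$$
Since $p^{\varepsilon_{j+1}}H_p\subseteq F_j$, the group $C_p$ lies in the cyclic group $F_j/F_{j-1}$. Hence it is cyclic, of order $p^{\varepsilon_j-\varepsilon_{j+1}}\ge p$.

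Let $\lambda_p:H\to C_p$ take the $p$-component, multiply it by $p^{\varepsilon_{j+1}}$, and reduce modulo $F^p$. Then $\lambda_p(\bar{\mathbf z}(a_p))$ generates $C_p$. With $F=\bigoplus_pF^p$, we have
$$\bigoplus_pC_p\subseteq H/F\qquad\text{and}\qquad\prod_p|C_p|\ge\Delta^{1/\kappa}>N^{7\sigma}.$$

*Step 2: one choice can address any two primes.* Let $p\ne p'$. We claim that some
$$d\in\{\bar{\mathbf z}(a_p),\ \bar{\mathbf z}(a_{p'}),\ \bar{\mathbf z}(a_p)-\bar{\mathbf z}(a_{p'})\}$$
is mapped to a generator by both $\lambda_p$ and $\lambda_{p'}$. Indeed, if the first two candidates fail, then both images of the third are differences of a generator and a non-generator. In a cyclic group of prime power order, such a difference is a generator.

By the Chinese remainder theorem, we can prescribe an integer $t$ independently modulo each maximal prime power dividing $\Delta$. Hence every element of $C_p\oplus C_{p'}$ equals $td+F$ for some $t$. As $d$ has order at most $N^2$, we can take $0\le t<N^2$. In the same way, every element of $C_p$ equals $t\bar{\mathbf z}(a_p)+F$ for some $0\le t<N$.

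*Step 3: placing the network.* Let $C_p$ host up to $n_p=\lfloor(\log|C_p|)/3\rfloor$ vertices. We have $n_p\ge(\log|C_p|)/6$ unless $|C_p|<8$, which happens for at most four primes. So for large $N$,
$$\sum_pn_p\ge\tfrac76\sigma\log N-2\ge\sigma\log N.$$

Take a network with at most $\sigma\log N$ vertices and distribute them among the primes. Let $\omega_p$ generate $C_p$. To each incident pair $(w,f)$ with $w$ hosted by $C_p$, assign its own *digit* $\theta(w,f)=2^i\omega_p$, where $0\le i<3n_p$. Since $2^{3n_p}\le|C_p|$, a combination of digits with coefficients in $\{-1,0,1\}$ vanishes only if all coefficients do.

Create four kinds of choices, using Step 2 for the first two.

1. For each edge $f=ww'$, a choice that contributes either $0$ or $\theta(w,f)+\theta(w',f)$ in $H/F$.
2. For each vertex $w$, a choice that contributes $-\sum_{f\in A}\theta(w,f)$ in $H/F$, for an allowed set $A$ at $w$.
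3. For each prime $p$ and each $v_i$ with $i<j(p)$ in its sequence, the choice $(v_i,0,S)$ with $S=\{0\le t<N:t\bar{\mathbf z}(v_i)\in F\}$.
4. For each $b\in B$, the choice $(b,0,\mathbb Z\cap[-2N^4,2N^4])$.

At most $(K+1)\log N$ primes divide $\Delta$, so there are at most $N$ choices for large $N$. The advice lists the choices of kinds 3 and 4, and the data of Step 2 for the required sums of at most three digits.

*Step 4: correctness.* For a selection $(t_i)$, let $\boldsymbol\zeta=\sum_it_i(\mathbf z(a_i)-\mathbf z(b_i))\in\mathbb Q^B$, where $(a_i,b_i,S_i)$ runs through the choices.

Kinds 3 and 4 contribute zero in $H/F$. So if $\boldsymbol\zeta=0$, then the digits cancel and the network is satisfiable. Conversely, suppose that the network is satisfiable. Then kinds 1 and 2 can be made to sum to an element of $F$. Kind 3 can produce every element of $F$, so it can make the total an integer vector. Each choice so far contributes entries of absolute value at most $2N^3$, so kind 4 can cancel this vector.

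It remains to pass from $\mathbb Q^B$ to $G_V$. The selection is a solution exactly when $h(\boldsymbol\zeta)=0$. The vector $\Delta\boldsymbol\zeta$ is integral, with entries bounded by $4N^4\cdot N^{K+1}\le N^{K+6}$. Since $B$ is $N^{K+6}$-free, $h(\boldsymbol\zeta)=0$ holds exactly when $\boldsymbol\zeta=0$. Thus the list is solvable exactly when the network is satisfiable, contrary to (★). ∎

### 5.5 Constructing the Recoding

We use a standard consequence of linear programming, proved in Appendix A.

**Fact.** *Let $h$ be a homomorphism from $\mathbb Z^d$ to a totally ordered abelian group, and let $R\ge1$. There is $\boldsymbol\alpha\in\mathbb Z^d$ with $\|\boldsymbol\alpha\|_\infty\le d!\,R^d$ such that $\langle\boldsymbol\alpha,\mathbf x\rangle$ and $h(\mathbf x)$ have the same sign whenever $\|\mathbf x\|_\infty\le R$.*

*Proof of Theorem 9.* Let $N$ be large and $\|V\|\le N$. For $0\le j\le\kappa$, put $N_j=N^{(K+6)^j}$, and let $\beta_j$ be the largest size of an $N_j$-free subset of $V$. By Lemma 11,
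$$\kappa>\beta_0\ge\beta_1\ge\dots\ge\beta_\kappa\ge0.$$
So $\beta_j=\beta_{j+1}$ for some $j<\kappa$. Put $L=N_j$, and take an $L^{K+6}$-free set $B$ of size $\beta_j$.

For $v\in V\setminus B$, the set $B\cup\{v\}$ is not $L$-free. The relation witnessing this must involve $v$, and solving it for $\varphi(v)$ gives a vector $\mathbf z(v)$ as in Lemma 12, with $L$ in place of $N$. The lemma provides a common denominator $\Delta\le L^K$.

Let $X$ and $Y$ have support $V$ and at most $N$ elements. The integer vector
$$\mathbf x=\sum_v\big(Y(v)-X(v)\big)\Delta\mathbf z(v)$$
has entries bounded by $R=2L^{K+2}$, and $h(\mathbf x)=\Delta(\varphi(Y)-\varphi(X))$. Take $\boldsymbol\alpha$ from the Fact and define $\psi(v)=\langle\boldsymbol\alpha,\Delta\mathbf z(v)\rangle$. By Lemma 6, $X\preceq Y$ holds exactly when $\langle\boldsymbol\alpha,\mathbf x\rangle\ge0$. So $\psi$ is a recoding.

Finally, $|\psi(v)|\le\kappa\cdot\kappa!\,R^{\kappa+1}\le N^c$ for a constant $c$. A recoding for $N$ also serves every smaller bound, so increasing $c$ covers the small values of $N$. ∎

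This completes the proof of Theorem 2.

**Remark.** If the ranks of the groups $G_V$ are unbounded, then the ordinary ETH already excludes a polynomial-time algorithm. A fixed set of $\kappa$ independent values is $N$-free for every $N$, so the reduction of Lemma 11 becomes uniform.

## 6 Other Effects and Concrete Ranking Functions

Call a regular function *nontrivial* if not all rows tie. Call it a *best-entry* function if $a\preceq\emptyset$ and $a+a\sim a$ for every value $a$. In that case, $a\preceq b$ implies $a\sim a+a\preceq a+b\preceq a$, so every row ties with its best entry. These functions are Max descending after a recoding of the values, and their growth is at most $N+1$.

The following theorem completes Table 1.

**Theorem 13.** *Let $r$ be regular, nontrivial and computable in polynomial time. Then $\mathsf{SHAP}\langle r,e\rangle$ is #P-hard for maximum displacement, and for top-$k$ membership with $k$ in the input. For fixed $k\ge1$, top-$k$ membership is solvable in polynomial time if $r$ is a best-entry function, and is #P-hard otherwise.*

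The functions in the next corollary are responsive on nonnegative numbers, so Theorem 8 settles them in the binary encoding. In the unary encoding, they behave differently from one another.

**Corollary 14.** *Let $D=\mathbb N$ in unary, and let $e$ be Kendall's tau or position.*

1. *Assume Hypothesis 1. For real $p>0$, ranking by $\sum_jx_j^p$ has polynomial-time SHAP scores if and only if $p$ is an integer.*
2. *SHAP scores are #P-hard, under deterministic reductions, for leximin, leximax, $\prod_j(1+x_j)$, $\sum_j\exp(x_j)$, $\sum_jx_j/(1+x_j)$, and $\sum_jx_j^p$ with $p>0$ rational and not an integer.*

Both results are proved in Appendix B.

## 7 Conclusions

Among regular ranking functions, dynamic programming over the possible scores accounts for every tractable case of Kendall's tau and position, assuming Hypothesis 1. One might have hoped for an aggregate with many scores whose algebraic structure permits a shortcut. Theorem 2 shows that the class contains none.

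The criterion fails without (A1) or (A2). Lexicographic order violates (A1). The plain product of nonnegative entries violates (A2), and its precedence problem is trivial because the weights scale both rows equally. Both are tractable with superpolynomially many scores. We do not know whether (A4) can be dropped.

Two further questions remain open. One is a dichotomy for the Shapley value of whole columns, which offers no control over the probabilities that Lemma 10 needs. The other is the corresponding classification for continuous weight distributions.

## References

1. C. Standke, N. Tziavelis, W. Gatterbauer, B. Kimelfeld. The importance of parameters in ranking functions. arXiv:2601.06001, 2026.
2. M. Grohe, B. Kimelfeld, P. Lindner, C. Standke. The importance of parameters in database queries. ICDT 2024.
3. S. M. Lundberg, S.-I. Lee. A unified approach to interpreting model predictions. NeurIPS 2017.
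4. G. Van den Broeck, A. Lykov, M. Schleich, D. Suciu. On the tractability of SHAP explanations. *J. Artif. Intell. Res.* 74, 2022.
5. N. Tziavelis, N. Carmeli, W. Gatterbauer, B. Kimelfeld, M. Riedewald. Efficient computation of quantiles over joins. PODS 2023.
6. C. Ré, D. Suciu. The trichotomy of HAVING queries on a probabilistic database. *VLDB J.* 18, 2009.
7. R. Fink, L. Han, D. Olteanu. Aggregation in probabilistic databases via knowledge compilation. *PVLDB* 5, 2012.
8. A. Imber, B. Kimelfeld. Probabilistic inference of winners in elections by independent random voters. arXiv:2101.12524, 2021.
9. T. Randolph, K. Węgrzycki. Parameterized algorithms on integer sets with small doubling: integer programming, Subset Sum and k-SUM. arXiv:2407.18228, 2024.
10. C. T. Ng, M. S. Barketau, T. C. E. Cheng, M. Y. Kovalyov. "Product Partition" and related problems of scheduling and systems reliability. *European J. Oper. Res.* 207, 2010.
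11. D. Wojtczak. On strong NP-completeness of rational problems. CSR 2018.
12. E. Hewitt, H. S. Zuckerman. The $l_1$-algebra of a commutative semigroup. *Trans. Amer. Math. Soc.* 83, 1956.
13. T. Tao, V. Vu. Inverse Littlewood–Offord theorems and the condition number of random discrete matrices. *Ann. of Math.* 169, 2009.
14. R. Impagliazzo, R. Paturi, F. Zane. Which problems have strongly exponential complexity? *J. Comput. Syst. Sci.* 63, 2001.
15. L. G. Valiant. The complexity of computing the permanent. *Theor. Comput. Sci.* 8, 1979.
16. V. Y. Pan. Univariate polynomials: nearly optimal algorithms for numerical factorization and root-finding. *J. Symb. Comput.* 33, 2002.
17. A. S. Besicovitch. On the linear independence of fractional powers of integers. *J. London Math. Soc.* 15, 1940.

## A Proof Omitted from Section 5

*Proof of the Fact.* For the integer vectors $\mathbf x$ with $\|\mathbf x\|_\infty\le R$, require $\langle\boldsymbol\alpha,\mathbf x\rangle\ge1$ if $h(\mathbf x)>0$, and $\langle\boldsymbol\alpha,\mathbf x\rangle\ge0$ if $h(\mathbf x)=0$. The box is symmetric, so any solution has the required signs.

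If the system were infeasible, Farkas' lemma would give a vanishing nonnegative integer combination of these vectors that uses at least one vector of the first kind. Its image under $h$ would be positive, which is impossible.

A feasible system has a solution obtained by setting some variables to zero and solving a nonsingular square subsystem with equality. Multiply this solution by the absolute value of the determinant. By Cramer's rule, the result is an integer solution with entries bounded by $d!\,R^d$. ∎

## B Proofs Omitted from Section 6

*Proof of Theorem 13.* Standke et al. [1, Sections 5.2 and 5.3] prove that the following expected effects are #P-hard, for matrices over $\{0,1\}$ and uniform weights in $\{0,1\}$:

- top-$k$ membership with fixed $k$, for Sum and Max ascending;
- top-$k$ membership with given $k$, and maximum displacement, for these two and for Max descending.

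Since $r$ is nontrivial, some value $a$ satisfies $a\not\sim\emptyset$. For any such $a$, consider matrices over $\{0,a\}$ with weights in $\{0,1\}$.

If $a+a\not\sim a$, then Lemma 6 and (A3) show that the order is strictly monotone in the number of copies of $a$. So $r$ acts as Sum in one of the two directions. Exchanging the entries $0$ and $a$ reverses the direction and preserves ties.

If $a+a\sim a$, then $r$ acts as Max ascending when $a\succ\emptyset$, and as Max descending when $a\prec\emptyset$. All the hardness claims follow, since a function that is not best-entry has a value on which it acts as Sum or as Max ascending.

Now let $r$ be best-entry. Recode the possible weighted entries by their ranks $0,1,2,\dots$, with better entries larger and zero recoded as $0$. Let $s_l$ be the maximum recoded entry of row $l$. For a set $T$ of rows with $i\notin T$, the probability that only rows of $T$ precede row $i$ is
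$$A(T)=\sum_\tau\mathbb P\big[s_i=\tau\text{ and }s_l\le\tau-1_{l<i}\text{ for all }l\notin T\cup\{i\}\big].$$
The probability of a conjunction of upper bounds on maxima factors over the columns. So each summand is a difference of two such products. The probability that exactly the rows of $T$ precede row $i$ is $\sum_{T'\subseteq T}(-1)^{|T\setminus T'|}A(T')$. Summing over the polynomially many sets with $|T|<k$ gives the probability of top-$k$ membership. ∎

*Proof of Corollary 14.* (1) For integer $p$, the scores counted by $\gamma(N)$ are integers between $0$ and $N^{p+1}$, so Theorem 4 applies.

Let $p$ be a non-integer, and fix $d$. The $j$th forward difference
$$g_j(x)=\sum_{i=0}^j(-1)^{j-i}\binom ji(x+i)^p$$
is asymptotic to $p(p-1)\cdots(p-j+1)\,x^{p-j}$, and the constant is nonzero. For a large integer $x$, the sums $\sum_{j=1}^dt_jg_j(x)$ with integers $0\le t_j\le\sqrt x$ are therefore distinct, because the first differing term dominates.

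Each sum is an integer combination of $x^p,\dots,(x+d)^p$. Adding $2^{d+1}\lceil\sqrt x\rceil$ to every coefficient turns it into the score of a multiset over $\{x,\dots,x+d\}$ with $O_d(\sqrt x)$ elements. Hence $\gamma(N)\ge x^{d/2}$ for some $N=O_d(x)$. Since $d$ is arbitrary, the growth is superpolynomial. Theorems 9 and 5 then exclude a polynomial-time algorithm.

(2) We use the matrix of Theorem 8 with explicit distinct values $a_w$ of polynomial size. For an edge set $C$, the multiplicities of $a_w$ in the two rows differ by $\mu_w=\pm(\deg_C(w)-1)$, and the numbers of zeros agree. It suffices to exclude a tie whenever some $\mu_w$ is $\pm1$. Let the numbers $q_w$ be the first $2n$ primes.

- For leximin and leximax, take $a_w=q_w$. Only equal multisets tie.
- For $\sum_j\exp(x_j)$, take $a_w=q_w$. The numbers $\exp(q_w)$ are linearly independent over $\mathbb Q$, because $\exp(1)$ is transcendental.
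- For $\sum_jx_j^p$, take $a_w=q_w$. The numbers $q_w^p$ are linearly independent over $\mathbb Q$ when $p$ is rational and not an integer [17].
- For the two remaining functions, take $a_w=q_w-1$. A tie would mean $\prod_wq_w^{\mu_w}=1$ or $\sum_w\mu_w(1-1/q_w)=0$, respectively. The first contradicts unique factorization. In the second, a prime $q_w$ with $\mu_w=\pm1$ divides the reduced denominator of exactly one term, so the sum is nonzero. ∎
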